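# On the Exact Number of Nodes at Which Learning Becomes Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Parberry proved that loading a 6 node neural network is $\mathcal{NP}$ hard for every node function set containing $\mathcal{AC}_1^0$. It is shown here that 5 nodes suffice, even if the learner may use arbitrary node functions and wires that carry any constant number of bits. With 7 nodes it is $\mathcal{NP}$ hard for such a learner to support more than a fraction $1/2+\varepsilon$ of a task set that $\mathcal{AC}_1^0$ nodes support completely. Polynomial time algorithms for 4 and 6 nodes show that both numbers are optimal.

## 1 Introduction

The loading problem of Judd [10] asks for node functions that make a given architecture perform a given set of tasks. For particular node function sets it is hard with very few nodes. This was shown for linear threshold functions by Blum and Rivest [5] and by Lin and Vitter [14], for disjunctions of two conjunctions by Pitt and Valiant [18], and for unrestricted Boolean functions by Boros et al. [6]. Ghoshal and Saket [8] showed that a disjunction of two conjunctions is hard even to approximate by a function of a constant number of threshold functions. Each of these results depends on which functions the learner may use.

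The theorem of Parberry [17] has no such dependence. It holds at 6 nodes for every node function set that contains $\mathcal{AC}_1^0$, the conjunctions and disjunctions of literals, and at 4 nodes if the set also contains three-input equality. He asked whether fewer nodes suffice, and to our knowledge these counts have not been improved at that level of generality. His theorem also leaves open whether a learner can succeed by giving up some tasks, or by sending more than one bit along each wire.

We settle these questions. The following table shows what a learner with arbitrary node functions can do with a task set that is loadable using $\mathcal{AC}_1^0$. The *width* is the number of bits per wire.

| Nodes | Possible in polynomial time | $\mathcal{NP}$ hard at every constant width |
|---|---|---|
| at most 4 | all tasks, at width 1 | |
| 5 or 6 | a fraction $1-\varepsilon$, at width $O(\log(1/\varepsilon))$, with randomness | all tasks |
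| at least 7 | a fraction $1/2$ if there is one output (trivially) | more than a fraction $1/2+\varepsilon$, even with one output |

Our 5 node reduction starts from the hypergraph coloring theorem of Dinur, Regev, and Smyth [7]. The 7 node reduction uses the adaptive three-query test of Guruswami, Lewin, Sudan, and Trevisan [9], which we analyze against arbitrary node functions using the smoothness idea of Khot [11]. The algorithms rest on two structural facts proved below: 4 node networks give rise only to 2SAT and Horn constraints, and 6 node networks have quadratic sign representations.

The use of a quadratic polynomial and a semidefinite program when constraints may be replaced by other constraints follows Austrin and Håstad [2]. In the same spirit, we show that under the Unique Games Conjecture quadratic representability decides the approximate loading problem for every fixed graph of nodes with one output.

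Section 2 gives the definitions, Section 3 the theorems and proofs, and Section 4 some remaining questions. Elementary Fourier analysis of Boolean functions is used freely; see O'Donnell [15].

## 2 The Loading Problem

An *architecture* is a directed acyclic graph whose vertices are *inputs*, which have no incoming edges, and *nodes*, some of which are designated as *outputs*. Deleting the inputs leaves its *node graph*. A *task* gives a bit to each input and demands $0$, $1$, or $*$ (no requirement) of each output. An *assignment* gives each node a function of its predecessors. It *supports* a task if it produces the demanded bits. The *loading problem* for a node function set $\mathcal F$ asks whether some assignment of functions from $\mathcal F$ supports every task in a given set. Empty conjunctions and disjunctions belong to $\mathcal{AC}_1^0$.

In an assignment of *width* $w$, each node emits $w$ bits, computed by an arbitrary function of what it receives. The value of an output node is its first bit. Every assignment from every Boolean node function set thus has width 1. Our algorithms describe node functions by tables over the input patterns that occur in the tasks.

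An instance is *simple* if some $\mathcal{AC}_1^0$ assignment supports all of its tasks.

Number the nodes $1,\dots,k$ in topological order. An *item* of node $i$ is a pattern that some task places on the inputs wired to $i$. Items of different nodes are regarded as distinct. A *scheme* is a list of functions of Boolean variables $t_1,\dots,t_k$ of the form
$$g_i=t_i\wedge M_i,$$
where $M_i$ is a conjunction of literals $g_j$ or $\neg g_j$ over some of the nodes $j$ with an edge to $i$. The scheme also specifies whether node $i$ emits $g_i$ or $\neg g_i$. For fixed $k$ there are only finitely many schemes. A *valuation* gives a bit to every item. On each task, $t_i$ takes the bit of the item that node $i$ sees.

By De Morgan's laws, every $\mathcal{AC}_1^0$ assignment is described by a scheme and a valuation. Conversely, a scheme and a valuation give an assignment of width 1.

In our reductions the inputs are divided into disjoint *groups*, and each node reads one whole group or none. A task names one item in each group in unary, by setting exactly one input of that group to 1. Any Boolean function of the item is then a conjunction of complemented inputs. Hence, in the reductions, every scheme and valuation can be realized in $\mathcal{AC}_1^0$.

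A *box* is a Cartesian product of sets of items, one set for each group.

**Lemma 2.1** *Suppose each of $k$ nodes reads at most one group. For every assignment of width $w$, the tuples of items can be partitioned into at most $2^{kw}$ boxes, on each of which the outputs are constant.*

PROOF: Fix a list of $k$ messages. The network produces this list iff each node produces its listed message from its item and the listed messages of its predecessors. Each such condition involves at most one group, so together they define a box. □

## 3 The Main Results

**Theorem 3.1** *For every fixed $w$, it is $\mathcal{NP}$ hard to distinguish simple instances with 5 nodes and one output from those that no assignment of width $w$ supports. In particular, loading 5 nodes is $\mathcal{NP}$ hard for every node function set containing $\mathcal{AC}_1^0$.*

PROOF: For every constant $q\ge2$, it is $\mathcal{NP}$ hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $q$-colorable [7]. Here a coloring must leave no edge monochromatic. Take $q=2^{5w}$.

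Use three groups, each having the vertices of the hypergraph as its items. Node 1 reads the first group and node 2 the second. Nodes 3 and 4 each read the third group and nodes 1 and 2. The output node 5 reads nodes 3 and 4. For every vertex $u$, a *vertex task* names $(u,u,u)$ and demands 0. For every edge $\{u,u',u''\}$, an *edge task* names $(u,u',u'')$ and demands 1.

Suppose $\chi$ is a coloring with colors 0 and 1. On items $(u,u',u'')$, let
$$g_1=\chi(u),\quad g_2=\chi(u'),\quad g_3=\chi(u'')\wedge g_1\wedge g_2,\quad g_4=\neg\chi(u'')\wedge\neg g_1\wedge\neg g_2,$$
and output $\neg g_3\wedge\neg g_4$. The output is 0 iff the three colors agree, so the instance is simple.

Conversely, suppose an assignment of width $w$ supports the tasks. Color $u$ by the box of Lemma 2.1 that contains $(u,u,u)$. If an edge were monochromatic, its edge task would lie in the same box as its vertex tasks, although they demand different outputs. So the hypergraph is $q$-colorable. □

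With two more nodes it becomes hard to do appreciably better than a constant output.

**Theorem 3.2** *For every fixed $w$ and $\varepsilon>0$, it is $\mathcal{NP}$ hard to distinguish simple instances with 7 nodes and one output from those in which every assignment of width $w$ supports at most a fraction $1/2+\varepsilon$ of the tasks.*

PROOF: A *projection game* is a bipartite multigraph with a map $\pi_e:[R]\to[K]$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. For every $\delta>0$ there are constants $R,K$ for which it is $\mathcal{NP}$ hard to distinguish value 1 from value at most $\delta$ [1, 19].

For any constant $J$ we may also assume *smoothness*: for every $v$ and all $j\ne j'$, a random edge $e$ at $v$ has $\pi_e(j)=\pi_e(j')$ with probability at most $1/J$. To arrange this, create one edge for each tuple $(i,e_1,\dots,e_J)$, where $i\in[J]$ and $e_l=(u_l,v_l)$. It joins $(i,v_1,\dots,v_{i-1},u_i,v_{i+1},\dots,v_J)$ to $(v_1,\dots,v_J)$. Labels are $J$-tuples of old labels, and the new map applies $\pi_{e_i}$ to coordinate $i$ and preserves the others. Two tuples that differ in coordinate $l$ can collide only if $i=l$, which gives smoothness. Value 1 is preserved. The value cannot increase, since fixing $i$ and all $e_l$ with $l\ne i$ turns a new labeling into an old one.

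Fix an integer $D\ge2$, and write bits as $\pm1$. There is one task for every choice of
$$e=(u,v),\quad x\in\{\pm1\}^K,\quad z\in\{\pm1\}^R,\quad \omega\in[D]^R,\quad \sigma\in\{\pm1\}.$$
Put $N=\{j:\omega_j=1\}$ and
$$y_j=\begin{cases}\sigma z_j&\text{if }j\in N,\\ \sigma z_jx_{\pi_e(j)}&\text{otherwise.}\end{cases}$$
The task names the items $(u,x)$, $(v,y)$, and $(e,z,\omega)$ in three groups, and demands $\sigma$. The tasks are distinct and polynomial in number.

Nodes 1 and 2 read the first and second groups respectively. Nodes 3 to 6 each read the third group and nodes 1 and 2. The output node 7 reads nodes 3 to 6.

Suppose $\ell$ satisfies every edge. Let nodes 1 and 2 compute $x_{\ell(u)}$ and $y_{\ell(v)}$. These two bits and the third item determine $\sigma$. Give each of nodes 3 to 6 one of the four possible pairs of bits. Let it fire iff nodes 1 and 2 produce that pair and the third item then implies $\sigma=1$. Node 7 takes the disjunction of these four nodes. This is a scheme with a valuation, so the instance is simple.

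Now suppose the value is at most $\delta$. Take a box with indicator $f(u,x)f'(v,y)f''(e,z,\omega)$, and let $\Delta=\mathbf E[\sigma ff'f'']$ over a uniformly random task. Put
$$F_u(x)=f(u,x),\qquad G_v(y)=\tfrac12\big(f'(v,y)-f'(v,-y)\big).$$
For $\beta\subseteq[R]$, let $\mathrm{odd}_e(\beta)$ be the set of elements of $[K]$ with an odd number of $\pi_e$-preimages in $\beta$. Averaging over $\sigma$ and $x$ gives
$$\Delta=\mathbf E_{e,z,\omega}\Big[f''(e,z,\omega)\sum_\beta\widehat G_v(\beta)\,\widehat F_u(\mathrm{odd}_e(\beta\setminus N))\prod_{j\in\beta}z_j\Big].$$
Since $\widehat G_v(\emptyset)=0$, the Cauchy–Schwarz inequality and Parseval's identity in $z$ yield
$$\Delta^2\le\mathbf E_{e,N}\sum_{\beta\ne\emptyset}\widehat G_v(\beta)^2\,\widehat F_u(\mathrm{odd}_e(\beta\setminus N))^2 .$$
The squared Fourier coefficients of each $F_u$ and each $G_v$ sum to at most 1. Fix an integer $S$, and for each $\beta$ fix a subset $\beta^*$ of size $\min(|\beta|,S)$. We divide the terms into four classes.

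1. Terms for which $\pi_e$ is not injective on $\beta^*$ contribute at most $S^2/J$, by smoothness. In the other classes $\pi_e$ is injective on $\beta^*$.

2. Suppose $|\beta|>S$, and fix $N$ outside $\beta^*$. Different values of $N\cap\beta^*$ give different sets $\mathrm{odd}_e(\beta\setminus N)$, and each value has probability at most $(1-1/D)^S$. These terms therefore contribute at most $(1-1/D)^S$.

3. Terms with $|\beta|\le S$ and $\beta\subseteq N$ contribute at most $1/D$.

4. In the remaining terms, $|\beta|\le S$ and $\mathrm{odd}_e(\beta\setminus N)$ is a nonempty subset of $\pi_e(\beta)$. They contribute at most
$$P=\mathbf E_e\sum_{|\beta|\le S}\ \sum_{\emptyset\ne\alpha\subseteq\pi_e(\beta)}\widehat G_v(\beta)^2\widehat F_u(\alpha)^2 .$$
Let each $u$ choose a nonempty $\alpha$ with probability $\widehat F_u(\alpha)^2$, and each $v$ a nonempty $\beta$ with probability $\widehat G_v(\beta)^2$, independently. Each takes a random element of its set as its label, or an arbitrary label if it chose no set. The expected fraction of satisfied edges is at least $P/S$. Hence $P\le S\delta$.

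Thus
$$\Delta^2\le S^2/J+(1-1/D)^S+1/D+S\delta.$$
Choose $D$, then $S$, and then $J$ and $\delta$, so that $|\Delta|\le\varepsilon2^{-7w}$ for every box. By Lemma 2.1, the output of any assignment of width $w$ has correlation at most $\varepsilon$ with $\sigma$. The theorem follows. □

Both proofs constrain the learner only through Lemma 2.1. They therefore remain valid if the learner may substitute any architecture with a fixed number of nodes, provided that no node reads more than one group.

We turn to the algorithms. Write $a,b,c,d,e$ for $t_1,\dots,t_5$, and write conjunction as juxtaposition. Identify Boolean functions with the sets on which they are true. A *plane region* of a scheme is a subset of $\{0,1\}^2$ defined by a conjunction of literals of $g_1,g_2$. A *solid region* is a subset of $\{0,1\}^3$ defined by a conjunction of literals of $g_1,g_2,g_3$. Regions may be empty. After complementing $a$ if necessary, $g_2$ is $b$ or $ab$.

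**Lemma 3.3** *Every nonempty plane region is a subcube or, if $g_2=ab$, the set $\neg(ab)$. If a single point is a plane region, variables can be complemented so that this point is $(1,1)$ and every nonempty plane region is a subcube, $\neg a\vee\neg b$, or $\neg a\vee b$.*

PROOF: If $g_2=b$, all nonempty plane regions are subcubes. If $g_2=ab$, they are the whole square, $a$, $\neg a$, $ab$, $a\neg b$, and $\neg(ab)$. Both single points then have $a=1$, so at most $b$ has to be complemented. □

**Theorem 3.4** *For every simple instance with at most 4 nodes, a supporting assignment of width 1 can be found in polynomial time. Moreover, there is a node function set containing $\mathcal{AC}_1^0$ whose loading problem for at most 4 nodes is in $\mathcal P$.*

PROOF: Add isolated nodes until there are 4. We try every scheme and look for a valuation. The tasks impose conditions of the form $g_i=0$ or $g_i=1$ on the unknown bits of their items.

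Each condition either forces $t_4=1$ or remains true when $t_4$ is lowered to 0. So we may give the bit 1 to the items of node 4 that are forced to have it, and 0 to the rest. Each remaining condition says either that a literal of $g_1,g_2,g_3$ is true or that $M_4$ is false.

If $M_4$ is nondecreasing in $c$, the bits of node 3 can be fixed in the same way. Each condition then involves at most two unknowns, and we solve an instance of 2SAT.

Otherwise $M_4=K\wedge\neg g_3$ for a plane region $K$ that meets the plane region $M=M_3$. Every condition is now a conjunction of memberships in plane regions and formulas among
$$c,\qquad K\to M,\qquad K\to c,\qquad M\to\neg c .$$
If neither $K$ nor $M$ is a single point, each is the whole square or a disjunction of literals. All the conditions are then in 2-CNF, and we again solve 2SAT.

If one of them is a single point, normalize it to $(1,1)$ by Lemma 3.3. We check that all conditions are Horn. Plane regions are Horn by that lemma. Both $K$ and $M$ contain $(1,1)$, so each is a conjunction of positive literals, except that one of them may be $\neg a\vee b$. Hence $K\to M$ is true or is one of $ab$, $a\to b$, $b\to a$, and $a$, all of which are Horn.

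Let $\lambda$ be a literal of $c$. An implication from a conjunction of positive literals to $\lambda$ is Horn for either sign of $\lambda$. The possible exception is
$$(\neg a\vee b)\to\lambda\quad=\quad(a\vee\lambda)(\neg b\vee\lambda),$$
which is Horn once $c$ is complemented, if necessary, to make $\lambda$ negative. Horn satisfiability is in $\mathcal P$, so the first claim follows.

For the second claim, order the arguments of each node with its predecessor nodes first. Let $\mathcal F^*$ consist of the functions $f$ for which $f$ or $\neg f$ is the conjunction of some literals of the first three arguments with an arbitrary function of the other arguments. Then $\mathcal{AC}_1^0\subseteq\mathcal F^*$.

Try every scheme, together with every choice of literals for the inputs that occur among the first three arguments of a node. Take the items to be the patterns on the other arguments. In a task where a chosen input literal of node $i$ is false, replace $t_i$ by the constant 0. The valuations then describe exactly the $\mathcal F^*$ assignments, and substituting constants affects none of the steps above. □

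This also shows that the number 4 in Parberry's theorem with the equality function is optimal. Add to $\mathcal F^*$ all functions of at most three arguments. On 3 nodes we can try all uses of the added functions, fix the bits of the last node as above, and finish with 2SAT.

Call a Boolean function *quadratic* if some real polynomial of degree at most 2 is positive where the function is 1 and negative where it is 0.

**Lemma 3.5** *In a scheme with at most 6 nodes, every $g_i$ is a quadratic function of the variables $t_j$.*

PROOF: By inserting unused nodes at the front, it suffices to treat $g_6$. Complements of quadratic functions are quadratic. We use two further rules.

*Restriction rule.* If $f$ is constant outside a 2-CNF set $Z$ and agrees on $Z$ with a quadratic function, then $f$ is quadratic. To see this, add to the polynomial a large positive or negative multiple of the number of violated clauses of $Z$. In particular, every 2-CNF is quadratic.

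*List rule.* A *decision list* tests literals $\lambda_1,\lambda_2,\dots$, ending with the constant 1, and returns the bit $\beta_i$ attached to the first true one. The disjunction or conjunction of two decision lists is quadratic. Indeed, for small $\eta>0$ the ratio $\sum\beta_i\eta^i\lambda_i/\sum\eta^i\lambda_i$ differs from the list by less than $1/4$. For the disjunction, add the two ratios, subtract $1/2$, and clear the positive denominators, as in [4]. The conjunction follows by complementation.

We also need two facts about solid regions. First, a solid region is in 2-CNF unless $M_3$ is a single point and the region uses $\neg g_3$. This follows from Lemma 3.3, since $g_3=cM_3$ and $\neg g_3=(M_3\to\neg c)$.

Second, call the scheme *branching* if $g_2=ab$ and $g_3=(\neg a)c$. Every solid region is a decision list, unless the scheme is branching and the region uses both $\neg g_2$ and $\neg g_3$. To check this, note that plane regions and $\neg g_3$ are decision lists, and that conjoining a literal of a variable preserves this property. The only remaining region is $\neg(ab)\wedge\neg g_3$. On $\neg(ab)$, the function $M_3$ agrees with $0$, $1$, $a\neg b$, or $\neg a$. The first three cases give the decision lists $\neg(ab)$, $\neg(ab)\neg c$, and $\neg a\vee(\neg b\neg c)$. The fourth is the branching case.

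Now $g_4=dB$ and $g_5=eC\lambda$, where $B,C$ are solid regions and $\lambda\in\{1,g_4,\neg g_4\}$. In $M_6$, expand any positive occurrence of $g_5$. If $M_6$ contains $\neg g_5$ and a literal of $g_4$, use that literal to replace $\lambda$ by a constant. Then expand any positive occurrence of $g_4$. After renaming the regions, $g_6$ is the conjunction of some variables with $A\wedge\neg h$, where $A,B,C$ are solid regions and $h$ has one of the forms
$$\text{(I)}\ \ dB\vee eC,\qquad\text{(II)}\ \ eC\wedge\neg(dB),\qquad\text{(III)}\ \ eC\wedge dB .$$
By the restriction rule, it suffices to show that $A\wedge\neg h$ is quadratic.

*Case 1: $A$ is in 2-CNF.* It suffices to show that $h$ is quadratic. If $B$ and $C$ are decision lists, the list rule applies. Otherwise the scheme is branching, so all solid regions are in 2-CNF. In forms II and III, apply the restriction rule with $Z=eC$.

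In form I, we may suppose by symmetry that $B$ uses both $\neg g_2$ and $\neg g_3$. If $C$ is the whole cube, apply the restriction rule with $Z=\neg e$. If not, consider the subcubes $ab$ and $(\neg a)c$. The triple $(g_1,g_2,g_3)$ is constant on each, and its two values are complementary. Hence $C$ misses one of these subcubes, while $B$ misses both. So $h=0$ on that subcube. Outside it we may substitute $g_2=0$ or $g_3=0$ respectively, which turns $B$ and $C$ into decision lists. The two rules now apply.

*Case 2: $M_3$ is a single point and $A=K\wedge\neg g_3$ for a plane region $K$.* By the restriction rule, it suffices to treat $f=g_3\vee h$. Substituting $g_3=0$ in $h$ does not change $f$, so we may take $B$ and $C$ to be plane regions. Normalize $M_3$ to $(1,1)$ by Lemma 3.3. Let $f_{ab}$ be the function of $(c,d,e)$ obtained by fixing $a$ and $b$, and define $h_{ab}$ likewise. Then $f_{11}=c\vee h_{11}$ is a linear threshold function, and the other three $f_{ab}$ equal $h_{ab}$.

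Say that a vector *represents* a function if its linear form, minus some threshold, is positive on the ones and negative on the zeros. We claim that $h_{00},h_{01},h_{10}$ have representing vectors in the coordinates $(d,e)$ with
$$w_{00}=w_{01}+w_{10}.$$
Every vector represents the zero function, so the claim holds if one of the three is zero. Assume none is.

- In form II, each is $e$ or $e\neg d$, and both are represented by all positive multiples of $(-1,2)$.
- In form III, each is $de$, which is represented by all positive multiples of $(1,1)$.
- In form I, each is $d$, $e$, or $d\vee e$, and so is represented by $(2,1)$ or $(1,2)$. If $h_{00}=d\vee e$, any sum of these vectors represents it. If $h_{00}=d$, then $(0,0)\notin C$, so by Lemma 3.3 the region $C$ omits $(0,1)$ or $(1,0)$. At that point the function is $d$, and we represent it by $(3,1)$. The sum is then $(5,2)$ or $(4,3)$, which represents $d$. The case $h_{00}=e$ is symmetric.

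This proves the claim. Extend the three vectors by a zero coordinate for $c$, and let $w^*$ represent $f_{11}$. For large $L$, the vectors
$$W_{00}=Lw_{00},\quad W_{01}=Lw_{01},\quad W_{10}=Lw_{10}+w^*,\quad W_{11}=w^*$$
represent the four functions $f_{ab}$, with some thresholds $\theta_{ab}$. Since $W_{00}+W_{11}=W_{01}+W_{10}$, the vector $W_{ab}$ is an affine function of $(a,b)$. Therefore $W_{ab}\cdot(c,d,e)-\theta_{ab}$ has degree at most 2, and it has the required signs. □

Call a node graph *quadratic* if every output function of every scheme on it is quadratic.

**Theorem 3.6** *Fix a quadratic node graph, such as any graph with at most 6 nodes, and fix $0<\varepsilon<1/2$. There is a randomized polynomial time algorithm with the following property. If some $\mathcal{AC}_1^0$ assignment supports a fraction $1-\eta$ of the tasks, then with probability at least $1/2$ it finds an assignment of width $O(\log(1/\varepsilon))$ supporting a fraction $1-O(\eta)-\varepsilon$. For simple instances with one output, a fraction $1/2+\Omega(1)$ can be attained at width 1. The implied constants depend only on the node graph.*

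PROOF: Write bits as $\pm1$ and put $t_0=1$. For each scheme and each output, fix a rational polynomial $p=\sum p_{ij}t_it_j$ that is at least 1 where the output is $+1$ and at most $-1$ elsewhere. By fixing irrelevant variables, we may assume that $p$ involves only $t_0$ and the variables of that output and its ancestors.

Introduce a unit vector for $t_0$ and for each item. Let $\tilde p(\tau)$ be the result of replacing each $t_it_j$ by the inner product of the corresponding vectors for task $\tau$. Minimize the sum of $\max(0,1-\sigma\tilde p(\tau))$ over all tasks $\tau$ and all bits $\sigma$ that they demand. This is a semidefinite program. For the correct scheme its optimum is $O(\eta m)$, where $m$ is the number of tasks.

Solve the program for every scheme to within $\varepsilon m/8$, and keep the best solution. Call a task *good* if $\sigma\tilde p(\tau)\ge1/2$ for all of its demanded bits. All but a fraction $O(\eta)+\varepsilon/4$ of the tasks are good.

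We round by a power series, in the manner of Krivine [13]. Choose an odd positive integer $r$ with probability $(\pi/2)^r/(r!\sinh(\pi/2))$. Put $\kappa=(-1)^{(r-1)/2}$, and let $s(\xi)=\prod_{l=1}^r\operatorname{sgn}\langle\gamma_l,\xi\rangle$ for independent standard Gaussian vectors $\gamma_l$. One Gaussian vector gives correlation $(2/\pi)\arcsin\langle\xi,\xi'\rangle$ between the signs of unit vectors $\xi,\xi'$. The sine series therefore gives
$$\mathbf E[\kappa\, s(\xi)s(\xi')]=\langle\xi,\xi'\rangle/\sinh(\pi/2).$$
Choose a pair $(i,j)$ with probability $|p_{ij}|/\|p\|_1$, where $\|p\|_1=\sum|p_{ij}|$. On a task with vectors $\xi_0,\dots,\xi_k$, make the *guess* $\kappa\operatorname{sgn}(p_{ij})s(\xi_i)s(\xi_j)$. On every good task, its expected product with $\sigma$ is at least the constant $1/(2\sinh(\pi/2)\|p\|_1)$.

A guess can be computed at width 1. Take a tree directed toward the output that spans its ancestors. Each node sends the product of its own factors, if any, and the bits from its children. The output supplies the constant factors. Taking $\eta=0$ and $\varepsilon$ sufficiently small gives an expected fraction $1/2+\Omega(1)$. The best of a constant number of trials then proves the claim for width 1.

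For the main claim, compute $O(\log(1/\varepsilon))$ independent guesses for each output on separate bits of the wires, and let each output take the majority of its guesses. By Hoeffding's inequality, each good task fails with probability at most $\varepsilon/4$. By Markov's inequality, with probability at least $1/2$ at most $\varepsilon m/2$ good tasks fail. □

Thus the number 5 in Theorem 3.1 cannot be lowered unless $\mathcal P=\mathcal{NP}$, and the number 7 in Theorem 3.2 cannot be lowered unless $\mathcal{RP}=\mathcal{NP}$.

Finally, Theorem 3.6 has a converse for every node graph with one output. The Unique Games Conjecture [12] asserts that for every $\delta>0$ there is an $R$ for which it is $\mathcal{NP}$ hard to distinguish value at least $1-\delta$ from value at most $\delta$ in projection games whose maps are permutations of $[R]$. A proof has been announced in [16]. Only the next theorem uses the conjecture. Its proof follows the method of [2, 3].

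**Theorem 3.7** *Assume the Unique Games Conjecture. Fix $w$, $\varepsilon>0$, and a node graph with one output that is not quadratic. On this node graph, it is $\mathcal{NP}$ hard to distinguish instances in which an $\mathcal{AC}_1^0$ assignment supports a fraction $1-\varepsilon$ of the tasks from those in which every assignment of width $w$ supports at most a fraction $1/2+\varepsilon$.*

PROOF: Take a scheme whose output $F(t_1,\dots,t_k)\in\{\pm1\}$ is not quadratic. By linear programming duality, there are rational distributions $\mu_+$ on $F^{-1}(1)$ and $\mu_-$ on $F^{-1}(-1)$ with the same moments of degree at most 2. They therefore agree on every pair of coordinates. Let $\nu_i$ be their common marginal on coordinate $i$, and fix a rational $\rho<1$ close to 1.

Give each node its own group, and generate a task from a game as follows. Choose the endpoint $u$ of a random edge, independent random edges $e_i=(u,v_i)$ at $u$ for $1\le i\le k$, and a random sign $\sigma$. Draw a $k\times R$ matrix whose columns are independent samples from $\mu_\sigma$. Independently resample each entry of row $i$ from $\nu_i$ with probability $1-\rho^2$, and call the resulting row $x_i$. Node $i$ receives the item $(v_i,x_i\circ\pi_{e_i})$, and the task demands $\sigma$.

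This distribution has polynomial support. Repeating tasks approximates it by a uniform distribution to within any constant, and extra inputs wired to no node make the copies distinct.

If $\ell$ satisfies a fraction $1-\delta$ of the edges, give the item $(v,y)$ the bit $y_{\ell(v)}$. This supports a random task with probability at least $1-k\delta-k(1-\rho^2)$.

Now suppose the value is at most $\delta$, and take a box with indicator $\prod_i f_{i,v_i}$. On the space with measure $\nu_i^R$, let $U_\rho$ be the noise operator. Let $L_j\varphi$ be $\varphi$ minus its average over coordinate $j$, and let $I_j(\varphi)=\|L_j\varphi\|_2^2$. We use two standard facts [15, Chapters 8 and 10]:

- If $|\varphi|\le1$, then $\sum_jI_j(U_\rho\varphi)\le\Gamma$, where $\Gamma=\max_{s\in\mathbb N} s\rho^{2s}$.
- There is a $\theta\in(0,1/2]$, depending only on $\rho$ and the $\nu_i$, such that $\|U_\rho\varphi\|_{2+2\theta}\le\|\varphi\|_2$ for all $\varphi$.

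Put $h'_{i,u}(x)=\mathbf E_{e=(u,v)}(U_\rho f_{i,v})(x\circ\pi_e)$ and $h_{i,u}=U_\rho h'_{i,u}$. The correlation of the box with $\sigma$ is
$$\Delta=\tfrac12\,\mathbf E_u\Big[\mathbf E_{\mu_+^R}\prod_ih_{i,u}-\mathbf E_{\mu_-^R}\prod_ih_{i,u}\Big].$$
Change the columns from $\mu_+$ to $\mu_-$ one at a time. At column $j$, write each factor as $(h-L_jh)+L_jh$ and expand the product. Terms with at most two factors $L_jh$ keep their expectations, because the pair marginals agree. Every other term has absolute value at most $\sum_i|L_jh_{i,u}|^3$. Since $|L_jh|\le1$, the second fact gives $\mathbf E|L_jh|^3\le I_j(h')^{1+\theta}$. The first fact then gives
$$|\Delta|\le2^k\,\Gamma\sum_i\mathbf E_u\big(\max_jI_j(h'_{i,u})\big)^\theta .$$

Fix $i$. Label each $u$ with a $j$ that maximizes $I_j(h'_{i,u})$, and label each $v$ with $l$ with probability at least $I_l(U_\rho f_{i,v})/\Gamma$. By convexity,
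$$I_j(h'_{i,u})\le\mathbf E_{e=(u,v)}I_{\pi_e^{-1}(j)}(U_\rho f_{i,v}).$$
The bound on the value of the game therefore implies $\mathbf E_u\max_jI_j(h'_{i,u})\le\Gamma\delta$. Jensen's inequality gives $|\Delta|\le2^kk\Gamma(\Gamma\delta)^\theta$. Choosing $\delta$ sufficiently small and applying Lemma 2.1 completes the proof. □

## 4 Conclusion and Open Problems

When the tasks are loadable with $\mathcal{AC}_1^0$ nodes, richer node functions make exact loading easy up to 4 nodes and no further. Wider wires and a small tolerance for error extend this to 6 nodes and no further. From 7 nodes on, none of these resources gives a fixed advantage over a constant output in the worst case.

Three questions remain. Can Theorem 3.7 be proved for simple instances, as Theorem 3.2 is? How fast may the width grow before hardness disappears, given that logarithmic width lets the network memorize the tasks? The set $\mathcal F^*$ of Theorem 3.4 treats its first three arguments specially; is loading hard below 5 nodes for every set that contains $\mathcal{AC}_1^0$ and is closed under permuting arguments? By Theorem 3.4, a single reduction cannot establish this for all such sets unless $\mathcal P=\mathcal{NP}$.

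Parberry's question about analog networks with exact real arithmetic is not addressed here.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] P. Austrin and J. Håstad. On the usefulness of predicates. arXiv:1204.5662, 2012.

[3] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18(2):249–271, 2009.

[4] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[5] A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1):117–127, 1992.

[6] E. Boros, V. Gurvich, P. L. Hammer, T. Ibaraki, and A. Kogan. Decomposability of partially defined Boolean functions. *Discrete Applied Mathematics*, 62:51–75, 1995.

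[7] I. Dinur, O. Regev, and C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, 25(5):519–535, 2005.

[8] S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. arXiv:1911.06358, 2019.

[9] V. Guruswami, D. Lewin, M. Sudan, and L. Trevisan. A tight characterization of NP with 3 query PCPs. In *Proc. 39th IEEE Symposium on Foundations of Computer Science*, 1998.

[10] J. S. Judd. *Neural Network Design and the Complexity of Learning*. MIT Press, 1990.

[11] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *Proc. 43rd IEEE Symposium on Foundations of Computer Science*, 2002.

[12] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. 34th ACM Symposium on Theory of Computing*, 2002.

[13] J.-L. Krivine. Sur la constante de Grothendieck. *Comptes Rendus de l'Académie des Sciences de Paris*, 284, 1977.

[14] J.-H. Lin and J. S. Vitter. Complexity results on learning by neural nets. *Machine Learning*, 6:211–230, 1991.

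[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[17] I. Parberry. On the complexity of learning with a small number of nodes. In *Proc. International Joint Conference on Neural Networks*, 1992.

[18] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
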